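# Heat Source Identification from Scattered Samples: Clustered Sources and Varying Conductivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery of point sources from samples of a heat solution at one time $T$, by $L_1$ minimization over signed measures, is studied. The Wasserstein stability theorem of Li, Osher and Tsai for one source on the line is extended to many sources, any dimension, scattered samples and variable coefficients. Each ball of radius $R=C_0\sqrt{KT}$ is allowed to contain up to $K$ sources of a common sign, arbitrarily close to one another. The heat kernel is assumed to have Gaussian bounds, the sources to lie at distance at least $R$ from the boundary, and the coefficients to obey derivative bounds of analytic type at scale $R$ near the sources.

Samples of spacing $c\sqrt{T/K}$ within distance $R$ of the sources then give exact recovery from exact data. Relative noise $\delta$ gives an error per unit mass of at most $C\sqrt{T/K}\,\delta^{1/(2K)}$, plus a term linear in $\delta$. For the Laplacian on $\mathbb R^d$, the spacing and the leading term of the underlying stability inequality are optimal up to constant factors. On a torus with analytic conductivity, and with $KT$ bounded below, any $K$ positive sources are recovered from samples of spacing $c/K$ in an arbitrary fixed ball.

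## 1 Introduction

A diffusing quantity, such as heat or a pollutant, is often released at a few unknown points and measured later by a limited number of sensors. Li, Osher and Tsai [1] proposed to locate the releases by minimizing the $L_1$ norm of the initial data subject to the measurements. Their experiments involve several sources, random sample locations in two dimensions, and varying conductivity.

Their stability theorem [1, Theorems 2 and 3] treats one positive source on the line, with constant conductivity. If the source lies between two samples less than $\sqrt{2T}$ apart, then any positive measure with no larger mass and with data within $\epsilon$ is $O(\sqrt\epsilon)$-close to it, after localization and normalization. This leaves two questions:

- What replaces the spacing $\sqrt{2T}$ and the rate $\sqrt\epsilon$ when $K$ sources can cluster?
- Does stability persist for scattered samples and varying conductivity, in any dimension?

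The closest later work falls into two groups. The first needs no separation between sources, but imposes positivity on the reconstruction and relies on Chebyshev systems. On the line, about $2K$ samples determine $K$ sources [2, 3]. In higher dimensions, a product grid of $(2K+1)^d$ samples suffices when the kernel is a product of one-dimensional kernels [4, 5]. Wasserstein estimates are given in [3, 4, 5], and kernels that do not factor are listed as an open problem in [5]. For the Gaussian on the line, Duval [6] proves support stability when the sampling approximates Lebesgue measure or is confined to a small interval.

The second group treats signed $L_1$ minimization under a minimum separation. It covers the Gaussian on the line [7], the Gaussian on a square grid [8], and kernels with suitable correlation decay [9].

In other related work, local bounds on the number of sources govern stability for Fourier data [10], and the exponent $1/(2K)$ occurs when measures are compared through their moments [11]. Transport estimates for heat sources have also been obtained from moments of the final state [12] and from boundary data [13].

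We use neither a product structure nor a formula for the kernel. Instead we show that the error of $L_1$ minimization diffuses like a function of frequency $O(\sqrt{K/T})$, so that every sufficiently dense sample set detects it. Several ingredients are classical: nonnegative polynomials vanishing at the sources (as in [14]), Kergin interpolation [15], and the elliptic iterates argument of Kotake and Narasimhan [16]. The use of a growth bound to limit vanishing is familiar from the study of nodal sets [17].

Section 2 sets up the problem. Section 3 gives examples for the Laplacian, which show what can be expected. Section 4 states the stability inequality and applies it to $L_1$ minimization. Section 5 treats samples confined to a window, and Section 6 concludes. The detailed proofs are in the appendix.

Our contributions are:

- A stability theorem for signed $L_1$ minimization with clustered sources, scattered samples and variable coefficients, under hypotheses (H1)–(H4) below.
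- Examples showing that, for the Laplacian, its sample spacing and its leading error term have the correct order in $K$, $T$ and the noise.
- Recovery of $K$ positive sources from $O(K^d)$ samples in any fixed ball, on a torus with analytic conductivity and with $KT$ bounded below.

## 2 Source Problems

### 2.1 Linear PDEs

Let $\Omega$ be an open subset of $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. On the torus, $|x-y|$ denotes the periodic distance. We consider $\partial_t w=Lw$, where

$$Lw=\operatorname{div}(a\nabla w)+b\cdot\nabla w+qw. \tag{1}$$

The coefficients are real, bounded and measurable, and $a$ is a symmetric matrix with $\Lambda^{-1}\le a\le\Lambda$. The operator is defined in $L^2(\Omega)$ by its bilinear form, with Dirichlet, Neumann or periodic conditions. Its adjoint is $L^*$. We assume:

**(H1)** The semigroup $e^{tL}$ has a jointly continuous kernel $G_t(x,y)$, and

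$$|G_t(x,y)|+t|\partial_tG_t(x,y)|\le\Lambda t^{-d/2}e^{-|x-y|^2/(\Lambda t)},\qquad 0<t\le T.$$

These are the standard Gaussian bounds [18, Chapter 6]. They hold for $T\le1$ and a suitable $\Lambda$ on $\mathbb R^d$, on the torus, for Dirichlet conditions, and for Neumann conditions on a bounded Lipschitz domain.

### 2.2 Sources and Samples

The unknown initial condition is

$$u=\sum_{k=1}^n\alpha_k\delta_{x_k},\qquad \alpha_k\ne0,\quad n\ge1,$$

with distinct locations $X=\{x_1,\dots,x_n\}$. Let $S\subset\Omega$ be the set of sample locations. For a finite signed measure $v$ on $\Omega$, write $\|v\|_1$ for its total variation, $\langle\psi,v\rangle=\int\psi\,dv$, and

$$(Av)_s=\int G_T(s,y)\,dv(y),\qquad s\in S.$$

Given an integer $K\ge1$ and lengths $R,h>0$, put $X_R=\{y:\operatorname{dist}(y,X)<R\}$. The remaining hypotheses are local.

**(H2)** We have $X_R\subset\Omega$, and $R\le1/2$ if $\Omega$ is the torus. On $X_R$ the coefficients are smooth and satisfy

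$$|\partial^\gamma a|+R|\partial^\gamma b|+R^2|\partial^\gamma q|\le\Lambda\,|\gamma|!\,R^{-|\gamma|},\qquad |\gamma|\le4K+2d.$$

**(H3)** Every open ball of radius $R$ contains at most $K$ sources, and their amplitudes have the same sign.

**(H4)** Every point of $X_R$ is within distance $h$ of a point of $S$.

We will take $R=C_0\sqrt{KT}$. For $L=\Delta$ on $\mathbb R^d$, (H1) and (H2) then hold for all $K$ and $T$, with $\Lambda$ depending only on $d$.

For variable coefficients, suppose the sources lie in a fixed compact subset of $\Omega$. If the coefficients are analytic near that set, (H2) holds when $KT$ is below a constant. If they are only smooth there, it holds when $T$ is small in terms of $K$. Away from the sources the coefficients may be discontinuous.

### 2.3 Distance

To compare signed measures of different masses, we use the generalized Wasserstein norm

$$\|\sigma\|_{W,D}=\sup\{\langle\psi,\sigma\rangle:\ \operatorname{Lip}\psi\le1,\ |\psi|\le D\},\qquad D>0. \tag{2}$$

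Here $\psi$ is defined on $\mathbb R^d$ or $\mathbb T^d$. If $u,v\ge0$ have equal mass and are supported in a set of diameter at most $2D$, then $\|v-u\|_{W,D}$ is their usual Wasserstein distance.

## 3 Examples

In this section $L=\Delta$ on $\mathbb R^d$, so that $G_T(x,y)=(4\pi T)^{-d/2}e^{-|x-y|^2/4T}$. The first coordinate vector is $e_1$.

### 3.1 One Spike

For one spike, the test function used in [1, Lemma 1] has a direct analogue in every dimension. We record it because it needs fewer samples than our general theorem.

**Proposition 1.** *Let $u=\alpha\delta_{x_1}$ with $\alpha>0$. Suppose that $x_1$ is in the convex hull of sample locations lying in a closed ball of radius $\theta\sqrt{2T}$, where $\theta<1$. If $v=v_+-v_-$ satisfies $\|v\|_1\le\alpha$ and $\|Av-Au\|_\infty\le\epsilon$, then*

$$(\alpha-\|v\|_1)+\|v_-\|_1+\int\Big(1-e^{-(1-\theta^2)|y-x_1|^2/4T}\Big)dv_+(y)\le e^2(4\pi T)^{d/2}\epsilon. \tag{3}$$

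*Proof.* Write $x_1=\sum p_js_j$ as a convex combination, and put

$$\psi(y)=\sum_jp_j\frac{G_T(s_j,y)}{G_T(s_j,x_1)}=e^{-|y-x_1|^2/4T}\sum_jp_je^{(s_j-x_1)\cdot(y-x_1)/2T}.$$

Hoeffding's lemma states that $\mathbb Ee^Z\le e^{\ell^2/8}$ if $Z$ has mean zero and takes values in an interval of length $\ell$. Hence $0<\psi(y)\le e^{-(1-\theta^2)|y-x_1|^2/4T}$, while $\psi(x_1)=1$. The left side of (3) is therefore at most $\langle\psi,u-v\rangle$. Since $|s_j-x_1|^2\le8T$, this is at most the right side. □

For $d=1$, this gives the inequalities of [1, Theorem 2]. It also allows signed $v$ and any sample gap below $2\sqrt{2T}$.

### 3.2 Coarse Samples

The spacing must decrease as the number of sources grows.

**Proposition 2.** *Let $h\ge2\sqrt{\pi T/K}$ and $S=\{s:s\cdot e_1\in h(2\mathbb Z+1)\}$, so that every point of $\mathbb R^d$ is within $h$ of $S$. There are a positive $u$ with at most $K$ spikes and a signed $v$ such that $Av=Au$ and $\|v\|_1<\|u\|_1$.*

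*Proof.* Put $\beta=h/\sqrt{2T}$, $w_j=e^{-\beta^2j^2/2}$ and $\sigma=\sum_{j\in\mathbb Z}(-1)^jw_j\delta_{jhe_1}$. If $s\cdot e_1=lh$ with $l$ odd, then $(A\sigma)_s$ is a multiple of

$$\sum_j(-1)^je^{-\beta^2(j^2+(l-j)^2)/2}.$$

The substitution $j\mapsto l-j$ reverses the sign of this sum, so $A\sigma=0$.

Let $J$ be the largest even integer not exceeding $K-1$. Set

$$u=\sum_{j\text{ even},\,|j|\le J}w_j\delta_{jhe_1},\qquad v=u-\sigma.$$

If $K\le2$, then $J=0$ and $\beta^2\ge\pi$, so $\|v\|_1\le2\sum_{j\ge1}e^{-\pi j/2}<1=\|u\|_1$.

If $K\ge3$, then $J\ge K/2\ge\pi/\beta^2$. Poisson summation and comparison with an integral give

$$\begin{aligned}\|u\|_1-\|v\|_1&=\sum_j(-1)^jw_j-2\sum_{j\text{ even},\,|j|>J}w_j\\&\ge\frac{\sqrt{2\pi}}\beta\sum_{k\in\mathbb Z}e^{-\pi^2(2k+1)^2/(2\beta^2)}-2\int_J^\infty e^{-\beta^2t^2/2}dt\\&\ge\frac{\sqrt{2\pi}}\beta\Big(2e^{-\pi^2/(2\beta^2)}-e^{-\beta^2J^2/2}\Big)>0.\qquad\square\end{aligned}$$

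The same failure occurs for every subset of this $S$.

### 3.3 Noisy Samples

Even the full temperature field has limited resolution.

**Proposition 3.** *Let $0<\eta\le1$ and $D\ge\sqrt{T/K}$. There are probability measures $u$ and $v$, with $K$ and $K+1$ spikes respectively, such that for every $S$*

$$KT^{d/2}\|Av-Au\|_\infty\le\eta,\qquad\|v-u\|_{W,D}\ge\sqrt{T/K}\;\eta^{1/(2K)}.$$

*Proof.* Put $\ell=\sqrt{T/K}\,\eta^{1/(2K)}$. Let $v$ and $u$ be the positive and negative parts of

$$2^{1-2K}\sum_{j=0}^{2K}(-1)^j\binom{2K}j\delta_{j\ell e_1}.$$

The Fourier representation of the Gaussian gives

$$\|\partial_1^{2K}G_T\|_\infty\le(2\pi)^{-d}\int\xi_1^{2K}e^{-T|\xi|^2}d\xi\le K^KT^{-K-d/2}.$$

A difference of order $2K$ and step $\ell$ is bounded by $\ell^{2K}$ times this quantity. Thus $KT^{d/2}\|Av-Au\|_\infty\le2K4^{-K}\eta\le\eta$. For the second claim, use $\psi(y)=\min\{\ell,\operatorname{dist}(y,\operatorname{supp}u)\}$ in (2). □

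## 4 Inequality

The limits found in Propositions 2 and 3 are attained up to constants, and for general operators.

**Theorem 1.** *There are $c,C_0,C>0$, depending only on $d$ and $\Lambda$, with the following property. Suppose that (H1)–(H4) hold with*

$$R=C_0\sqrt{KT},\qquad h\le c\sqrt{T/K}.$$

*Let $\epsilon,\tau\ge0$, and let $v$ be any finite signed measure on $\Omega$ with*

$$\|v\|_1\le\|u\|_1+\tau,\qquad\|Av-Au\|_\infty\le\epsilon.$$

*Put $\eta=nT^{d/2}\epsilon+\tau$ and $M=\|u\|_1+\|v\|_1$. Then*

$$\big|\|u\|_1-\|v\|_1\big|+\int\min\Big\{1,\frac{\operatorname{dist}(y,X)}R\Big\}^{2K}d|v|(y)\le C^K\eta, \tag{4}$$

*and, for every $D>0$,*

$$\|v-u\|_{W,D}\le C\sqrt{\frac TK}\;M\Big(\frac\eta M\Big)^{1/(2K)}+C^KD\eta. \tag{5}$$

*Suppose in addition that $0<\rho\le R$ and that every open ball of radius $\rho$ contains at most $m\le K$ sources. With $\eta_\rho=(CR/\rho)^{2K}\eta$,*

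$$\int\min\Big\{1,\frac{\operatorname{dist}(y,X)}\rho\Big\}^{2m}d|v|(y)\le\eta_\rho,\qquad\|v-u\|_{W,D}\le\frac{C\rho}KM\Big(\frac{\eta_\rho}M\Big)^{1/(2m)}+D\eta_\rho. \tag{6}$$

The constants in (4) and (5) do not depend on the amplitudes or on the distances within a cluster. The total number $n$ of sources is unrestricted. Apart from (H4), nothing is required of the arrangement of the samples.

The estimate for the minimizer follows as in [1].

**Theorem 2.** *Assume (H1)–(H4) with $R$ and $h$ as in Theorem 1. Let $\|Au-f\|_\infty\le\epsilon$, and let $v$ be any solution, over finite signed measures, of*

$$\min_w\|w\|_1\quad\text{subject to}\quad\|Aw-f\|_\infty\le\epsilon. \tag{7}$$

*Define the relative noise by $\delta=nT^{d/2}\epsilon/\|u\|_1$. Then*

$$0\le1-\frac{\|v\|_1}{\|u\|_1}\le C^K\delta,\qquad\frac{\|v-u\|_{W,D}}{\|u\|_1}\le C\sqrt{\frac TK}\;\delta^{1/(2K)}+C^KD\delta. \tag{8}$$

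*If $\epsilon=0$, then $u$ is the unique solution of (7). With $u$ and the other parameters fixed, $\|v-u\|_{W,D}=O(\sqrt\epsilon)$ as $\epsilon\to0$.*

*Proof.* The measure $u$ is feasible. Every feasible $v$ with $\|v\|_1\le\|u\|_1$ has $\|Av-Au\|_\infty\le2\epsilon$ and $M\le2\|u\|_1$. Theorem 1 with $\tau=0$ gives (8) for all such $v$, and gives $v=u$ when $\epsilon=0$. For the last statement, choose $\rho$ so small that (6) applies with $m=1$. □

By Proposition 2, exact recovery fails if $c$ is replaced by $2\sqrt\pi$. By Proposition 3, with $\eta\to0$, the first term of (5) can be reduced by at most a constant factor. This second statement concerns all $v$ allowed in Theorem 1. We do not claim that the minimizer is always the worst of them.

## 5 Sampling in a Window

Theorem 1 uses samples near the sources, and for variable coefficients it limits the size of $KT$. For a periodic analytic conductivity, we can observe at late times and far from the sources.

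**Theorem 3.** *Let $L=\operatorname{div}(a\nabla)$ on $\mathbb T^d$, with $a$ real analytic, symmetric and positive definite. Fix an open ball $\omega$ and a number $t_0>0$. There are $c,C>0$, depending only on $d,a,\omega,t_0$, with the following property.*

*Let $K\ge1$ and $T\ge t_0/K$, and suppose that every point of $\omega$ is within $c/K$ of a point of $S$. Let $u$ be positive with at most $K$ spikes, anywhere on the torus. Suppose that $\|Av-Au\|_\infty\le\epsilon$, and that either $\|v\|_1\le\|u\|_1$ or $v\ge0$. Then, with $\eta=e^{CK^2T}\epsilon$ and $M=\|u\|_1+\|v\|_1$,*

$$\big|\|u\|_1-\|v\|_1\big|\le\eta,\qquad\|v-u\|_{W,D}\le\frac CKM\Big(\frac\eta M\Big)^{1/(2K)}+D\eta. \tag{9}$$

Thus $O(K^d)$ samples inside $\omega$ suffice. The case $v\ge0$ is the feasibility problem of [4, 5]. We obtain the same order of sample count, with no product structure in the kernel or the samples.

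The order $1/K$ of the spacing cannot be improved. Take $L=\Delta$, $S=\{s:s\cdot e_1\in\frac1{2K}\mathbb Z\}$, and

$$u=\sum_{j=1}^K\delta_{(j+1/4)e_1/K},\qquad v=\sum_{j=1}^K\delta_{(j-1/4)e_1/K}.$$

Reflection of the first coordinate about any sample exchanges $u$ and $v$. Hence $Au=Av$ at every time, although each point is within $1/(4K)$ of $S$.

## 6 Conclusion

Under (H1)–(H3), the length $\sqrt{T/K}$ gives both a sufficient sample spacing for $L_1$ minimization and the scale of its error for clusters of $K$ sources. For the Laplacian, the spacing and the leading term of the stability inequality are sharp up to constants.

We have not optimized those constants. The spacing condition uses on the order of $K^d$ samples per ball of radius $R$, and we do not claim that this count is minimal for specially designed sample sets. Sources close to the boundary or to a discontinuity of the conductivity are not covered.

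## A Inequality

Throughout, $\sigma=v-u$ and $\|v\|_1\le\|u\|_1+\tau$. The letter $C\ge1$ denotes constants that depend only on $d$ and $\Lambda$ and may change from line to line. Put $N=4K+2d$. Factors $C^N$ and fixed powers of $K$ are absorbed into $C^K$.

Fix $0<r\le R/10$, and set

$$\lambda=\frac{2N}r,\qquad|\psi|_{k,V}=\max_{|\gamma|\le k}\lambda^{-|\gamma|}\sup_V|\partial^\gamma\psi|.$$

We omit $V$ when it is the whole space. Leibniz's rule gives $|\phi\psi|_{k,V}\le2^k|\phi|_{k,V}|\psi|_{k,V}$.

Choose a maximal $r$-separated set $\{z_i\}$ in $\mathbb R^d$ or $\mathbb T^d$, and a Borel partition of that space into sets $V_i\subset B(z_i,r)$. Put $B_i=B(z_i,2r)$ and $B_i'=B(z_i,3r)$. These balls have overlap at most $C$.

We use Ehrenpreis cutoffs [19, Section 1.4]. Rescale a fixed smooth probability density to have support in $B(0,r/(2N))$, let $\zeta$ be its $N$-fold convolution, and put $\chi_i=1_{V_i}*\zeta$. Placing each derivative on a different convolution factor gives

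$$\chi_i\in C_c^\infty(B_i),\qquad\chi_i\ge0,\qquad\sum_i\chi_i=1,\qquad|\chi_i|_N\le C^K. \tag{10}$$

Define

$$I=\{i:B_i\cap X\ne\emptyset\},\qquad U=\bigcup_{i\in I}B_i,\qquad I'=\{i:B_i\cap U\ne\emptyset\}.$$

Then $\#I'\le Cn$, and $B_i'\subset X_{9r}$ for $i\in I'$. The quantity to be estimated is

$$E=\tau+\sup\{|\langle\phi,\sigma\rangle|:\ \phi\in C_c^\infty(U),\ |\phi|_N\le1\}. \tag{11}$$

It is finite, since $E\le\tau+M$. The first lemma shows that $E$ also controls test functions that have fewer derivatives and arbitrary support. It does not involve the PDE.

**Lemma 1.** *Suppose that each $B_i$ contains at most $m\le K$ sources, all of one sign. Then*

$$\big|\|u\|_1-\|v\|_1\big|+\int\min\Big\{1,\frac{\operatorname{dist}(y,X)}r\Big\}^{2m}d|v|(y)\le C^KE. \tag{12}$$

*If $\psi$ is bounded and continuous on $\Omega$ and of class $C^{2m}$ on $U$, then*

$$|\langle\psi,\sigma\rangle|\le C^K\big(\|\psi\|_\infty+|\psi|_{2m,U}\big)E. \tag{13}$$

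*Moreover,*

$$\|\sigma\|_{W,D}\le\frac{Cr}KM\Big(\frac{C^KE}M\Big)^{1/(2m)}+C^KDE. \tag{14}$$

*Proof.* For $i\in I$, let $\nu_i\in\{-1,1\}$ be the sign of the sources in $B_i$. Otherwise let $\nu_i=0$. The measures $v_i=|v|-\nu_iv$ are nonnegative.

The function $\chi=\sum\nu_i\chi_i$ belongs to $C_c^\infty(U)$ and satisfies $|\chi|\le1$, $|\chi|_N\le C^K$ and $\langle\chi,u\rangle=\|u\|_1$. Hence

$$-\tau\le\|u\|_1-\|v\|_1\le-\langle\chi,\sigma\rangle\le C^KE,$$

and

$$\sum_i\langle\chi_i,v_i\rangle=\|v\|_1-\langle\chi,v\rangle\le\tau-\langle\chi,\sigma\rangle\le C^KE. \tag{15}$$

On $B_i$ define

$$P_i(y)=\prod_{x\in X\cap B_i}\frac{|y-x|^2}{r^2},$$

so that $P_i=1$ for $i\notin I$. Consider a product of $j\le2K$ factors, each a coordinate of $(y-x)/r$ for some $x\in B_i$. Its derivatives of order $k$ are bounded on $B_i$ by $4^j(j/r)^k$. Therefore

$$|\text{such a product}|_{N,B_i}\le4^j. \tag{16}$$

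In particular, $|P_i|_{N,B_i}\le C^K$.

The function $\phi_0=\sum\nu_i\chi_iP_i\in C_c^\infty(U)$ vanishes on $X$ and has $|\phi_0|_N\le C^K$. By (11) and (15),

$$\sum_i\langle\chi_iP_i,|v|\rangle=\langle\phi_0,\sigma\rangle+\sum_i\langle\chi_iP_i,v_i\rangle\le C^KE. \tag{17}$$

Since $P_i(y)\ge\min\{1,\operatorname{dist}(y,X)/r\}^{2m}$, this proves (12).

For (13) we use the Newton form of Kergin interpolation [15]. For points $y_1,\dots,y_k,y$ in a convex open set on which $\psi$ is $C^k$, with repetitions allowed, it reads

$$\psi(y)=\sum_{j=0}^{k-1}\int_{[y_1,\dots,y_{j+1}]}\nabla^j\psi\,[y-y_1,\dots,y-y_j]+\int_{[y_1,\dots,y_k,y]}\nabla^k\psi\,[y-y_1,\dots,y-y_k]. \tag{18}$$

An integral with $j+1$ listed points runs over their convex combinations, parametrized by the standard simplex of volume $1/j!$.

For $i\in I$, take as nodes the sources in $B_i$, each listed twice, so that $k\le2m$. Let $p_i$ be the polynomial given by the sum in (18). By (16) and $\lambda r=2N$,

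$$|p_i|_{N,B_i}\le\sum_j\frac{(4d\lambda r)^j}{j!}\,|\psi|_{2m,U}\le C^K|\psi|_{2m,U}.$$

On $B_i$ the remainder satisfies

$$|\psi-p_i|\le\frac{(\sqrt d\,\lambda r)^k}{k!}\,|\psi|_{2m,U}\,P_i\le C^K|\psi|_{2m,U}\,P_i.$$

Put $\phi=\sum_{i\in I}\chi_ip_i\in C_c^\infty(U)$. Then $|\phi|_N\le C^K|\psi|_{2m,U}$, and

$$|\psi-\phi|\le C^K\big(\|\psi\|_\infty+|\psi|_{2m,U}\big)\sum_i\chi_iP_i.$$

The right side vanishes on $X$. Thus $\langle\psi,\sigma\rangle=\langle\phi,\sigma\rangle+\langle\psi-\phi,v\rangle$, and (13) follows from (11) and (17).

Finally, let $\psi$ be admissible in (2). Fix a real Schwartz function of integral one with spectrum in the unit ball, and let $\psi_t$ be the convolution of $\psi$ with its rescaling to length $t$. Then $\|\psi-\psi_t\|_\infty\le Ct$, $\|\psi_t\|_\infty\le CD$ and $\|\nabla\psi_t\|_\infty\le C$. Bernstein's inequality for band-limited functions gives $\|\partial^\gamma\psi_t\|_\infty\le Ct^{1-|\gamma|}$ for all $|\gamma|\ge1$.

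For $0<t\le1/\lambda$, (13) now yields

$$|\langle\psi,\sigma\rangle|\le CtM+E_1\big(D+t(\lambda t)^{-2m}\big),\qquad E_1=C^KE.$$

If $0<E_1\le M$, choose $\lambda t=(E_1/M)^{1/(2m)}$ and use $1/\lambda\le r/K$. If $E_1=0$, let $t\to0$. If $E_1>M$, use $|\langle\psi,\sigma\rangle|\le DM$. Each case gives (14). □

The next lemma is a finite-order version of the theorem of Kotake and Narasimhan [16]. We include the proof because the dependence on $K$ matters.

**Lemma 2.** *Assume (H2), and let $\mathcal L$ be $L$ or $L^*$. For $\phi\in C_c^\infty(U)$ and $2j\le N$,*

$$\|\mathcal L^j\phi\|_\infty\le C^K\lambda^{2j}|\phi|_N. \tag{19}$$

*For $i\in I'$ and $w\in C^\infty(X_R)$,*

$$|w|_{2K,B_i}\le C^K\max_{0\le j\le K+d}\lambda^{-2j}\sup_{B_i'}|\mathcal L^jw|. \tag{20}$$

*Proof.* On $X_R$ write $\mathcal L=\sum_{|\mu|\le2}c_\mu\partial^\mu$. By (H2),

$$|\partial^\beta c_\mu|\le C(|\beta|+1)!\,r^{|\mu|-2-|\beta|},\qquad|\beta|\le N-1.$$

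For $|\gamma|\le N-2$ we have $\sum_{|\beta|=l}\binom\gamma\beta\le N^l/l!$. Since $N/(r\lambda)=1/2$ and $1/r\le\lambda$,

$$\sum_\mu\sum_{\beta\le\gamma}\binom\gamma\beta\sup_{X_R}|\partial^\beta c_\mu|\,\lambda^{|\mu|-|\beta|}\le C\lambda^2\sum_{l\ge0}(l+1)2^{-l}\le C\lambda^2. \tag{21}$$

Leibniz's rule gives $|\mathcal L\phi|_{k-2}\le C\lambda^2|\phi|_k$ for $2\le k\le N$. Iterating proves (19).

For (20), put $k_0=2K+2d$ and $B^{(k)}=B(z_i,3r-kr/N)$ for $0\le k\le k_0$. These balls contain $B_i$, and consecutive radii differ by $2/\lambda$.

The interior estimate [20, Theorem 9.11] bounds the $H^2$ norm of $g$ on a unit ball by the $L^2$ norms of $g$ and $\mathcal Lg$ on the doubled ball. Its constant is controlled by the ellipticity, the bounds on the coefficients and the Lipschitz constant of the leading ones. Rescale it to balls of radius $1/\lambda$ and sum over a cover of bounded overlap. This gives

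$$\max_{|\mu|\le2}\lambda^{-|\mu|}\|\partial^\mu g\|_{L^2(B^{(k+1)})}\le C\big(\|g\|_{L^2(B^{(k)})}+\lambda^{-2}\|\mathcal Lg\|_{L^2(B^{(k)})}\big). \tag{22}$$

Define

$$Q_k=\max\big\{\lambda^{-|\gamma|-2j}\|\partial^\gamma\mathcal L^jw\|_{L^2(B^{(k)})}:\ |\gamma|\le k,\ |\gamma|+2j\le k_0\big\}.$$

Since $k_0$ is even, (22) with $g=\mathcal L^jw$ gives $Q_1\le CQ_0$.

For $k\ge1$ and $k+1+2j\le k_0$, apply (22) to $g=\partial^\gamma\mathcal L^jw$ with $|\gamma|=k-1$. Here

$$\mathcal Lg=\partial^\gamma\mathcal L^{j+1}w-[\partial^\gamma,\mathcal L]\mathcal L^jw.$$

The commutator has order at most $k$. By (21), both terms have $L^2(B^{(k)})$ norm at most $C\lambda^{k+1+2j}Q_k$. Hence $Q_{k+1}\le CQ_k$, and $Q_{k_0}\le C^KQ_0$.

The Sobolev inequality on $B_i$ now gives

$$|w|_{2K,B_i}\le C(\lambda r)^dr^{-d/2}Q_{k_0}\le C^Kr^{-d/2}Q_0.$$

This is at most the right side of (20). □

**Lemma 3.** *Let $g$ be a smooth real function on $\mathbb R^d$, compactly supported or periodic. Suppose that every point of its support is within $h$ of a point where $|g|\le\epsilon$. Then*

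$$\|g\|_\infty\le2\epsilon+(\pi\sqrt d\,h\lambda)^{2K}|g|_{2K}. \tag{23}$$

*Proof.* Kolmogorov's inequality [21] on the line states that

$$\|\varphi'\|_\infty\le\tfrac\pi2\|\varphi\|_\infty^{1-1/k}\|\varphi^{(k)}\|_\infty^{1/k},\qquad k\ge2.$$

Directional derivatives of $g$ of order $2K$ are bounded by $Q=(\sqrt d\,\lambda)^{2K}|g|_{2K}$. Compare a maximum point of $|g|$ with a nearby point where $|g|\le\epsilon$. We obtain

$$\|g\|_\infty\le\epsilon+\tfrac\pi2h\,\|g\|_\infty^{1-1/(2K)}Q^{1/(2K)}.$$

Either $\|g\|_\infty\le(\pi h)^{2K}Q$, or the last term is at most $\|g\|_\infty/2$. Both cases give (23). □

We now turn to the temperature error $\sigma_t(x)=\int G_t(x,y)\,d\sigma(y)$. For $0<t\le T$ it is continuous and belongs to $L^1\cap L^\infty$. By (H1) and the identity $\mathcal L^je^{t\mathcal L}=(\mathcal Le^{t\mathcal L/j})^j$,

$$\|e^{t\mathcal L}\|_{p\to p}\le C,\qquad\|\mathcal L^je^{t\mathcal L}\|_{p\to p}\le(Cj/t)^j \tag{24}$$

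for $p\in\{1,\infty\}$, $j\ge1$, $0<t\le T$ and $\mathcal L\in\{L,L^*\}$. A function in the $L^2$ domain of every power of $\mathcal L$ is smooth on $X_R$, by interior regularity. Lemma 2 therefore applies to it.

**Lemma 4.** *There is $\kappa\ge1$, depending only on $d$ and $\Lambda$, such that if $r=\kappa\sqrt{KT}$, $R=10r$ and (H1)–(H3) hold, then*

$$E\le C^K\big(\|\sigma_T\|_{L^1(U)}+\tau\big),\qquad\|\sigma_{T/2}\|_{L^1(\Omega)}\le C^KE. \tag{25}$$

*Proof.* Until $\kappa$ is chosen, all constants are independent of it. We have

$$K/\kappa^2\le T\lambda^2\le CK/\kappa^2. \tag{26}$$

Let $\phi\in C_c^\infty(U)$ with $|\phi|_N\le1$. It lies in the domain of every power of $L^*$. Taylor's formula for $t\mapsto e^{tL^*}\phi$, expanded at $T$ and evaluated at $0$, gives

$$\phi=\sum_{j<K}\frac{(-T)^j}{j!}e^{TL^*}(L^*)^j\phi+\psi,\qquad\psi=\frac{(-1)^K}{(K-1)!}\int_0^Tt^{K-1}e^{tL^*}(L^*)^K\phi\,dt. \tag{27}$$

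By (H1) and dominated convergence, all terms are bounded and continuous. The identity therefore holds pointwise and can be paired with $\sigma$.

Each $(L^*)^j\phi$ is supported in $U$. By (19) and (26), the sum in (27) contributes at most

$$C^Ke^{T\lambda^2}\|\sigma_T\|_{L^1(U)}\le C^K\|\sigma_T\|_{L^1(U)}.$$

The remainder $\psi$ lies in the domain of every power of $L^*$, and these powers pass under the integral. For $j\le K+d$ we have $2(K+j)\le N$. Thus (19), (24) and (26) give

$$\lambda^{-2j}\|(L^*)^j\psi\|_\infty\le C^K\frac{(T\lambda^2)^K}{K!}\le(C/\kappa^2)^K.$$

By (20), and by (13) with $m=K$, it follows that $|\langle\psi,\sigma\rangle|\le(C/\kappa^2)^KE$. Fix $\kappa$ so that this last constant satisfies $C/\kappa^2\le1/2$. Taking the supremum over $\phi$ gives

$$E-\tau\le C^K\|\sigma_T\|_{L^1(U)}+E/2,$$

which proves the first inequality. From now on, $\kappa$ is absorbed into $C$.

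For the second, take $g\in C_c(\Omega)$ with $|g|\le1$, and put $\psi=e^{TL^*/2}g$. By (24) and (26),

$$\lambda^{-2j}\|(L^*)^j\psi\|_\infty\le C^K,\qquad j\le K+d.$$

Then (20) and (13) give $|\int g\,\sigma_{T/2}\,dx|=|\langle\psi,\sigma\rangle|\le C^KE$. Take the supremum over $g$. □

**Proof of Theorem 1.** Take $C_0=10\kappa$ and $r=R/10$. For $j\le K+d$, write

$$L^j\sigma_T=e^{TL/4}w_j,\qquad w_j=L^je^{TL/4}\sigma_{T/2}.$$

By (24)–(26), $\|w_j\|_{L^1}\le C^K\lambda^{2j}E$. The centers $z_i$ are $r$-separated and $r\ge\sqrt T$, so (H1) gives

$$\sum_{i\in I'}\sup_{x\in B_i'}|G_{T/4}(x,y)|\le CT^{-d/2}\qquad\text{for all }y\in\Omega.$$

Consequently $\sum_{i\in I'}\sup_{B_i'}|L^j\sigma_T|\le C^K\lambda^{2j}T^{-d/2}E$. Bound the maximum in (20) by the sum over $j$, and use (10). We obtain

$$\sum_{i\in I'}|\chi_i\sigma_T|_{2K}\le C^KT^{-d/2}E. \tag{28}$$

At every sample location, $|\chi_i\sigma_T|\le\epsilon$. By (H4), Lemma 3 applies to $\chi_i\sigma_T$ for each $i\in I'$. Also $\sum_{i\in I'}\chi_i=1$ on $U$, $\#I'\le Cn$ and $r^d\le C^KT^{d/2}$. Hence

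$$\|\sigma_T\|_{L^1(U)}\le Cr^d\sum_{i\in I'}\|\chi_i\sigma_T\|_\infty\le C^K\big(nT^{d/2}\epsilon+(h\lambda)^{2K}E\big).$$

Combining this with (25) gives

$$E\le C^K\eta+(Ch\lambda)^{2K}E.$$

By (26), $\lambda\le C\sqrt{K/T}$. If $h\le c\sqrt{T/K}$ with $c$ small enough, the last term is at most $E/2$. Therefore

$$E\le C^K\eta. \tag{29}$$

Now (4) and (5) follow from (12) and (14) with $m=K$, since $r/K=\kappa\sqrt{T/K}$.

To prove (6), repeat the construction (10)–(11) with $r'=\rho/10$ in place of $r$, and call the resulting quantity $E'$. The new frequency is $\lambda'=\lambda R/\rho$. A test function $\phi$ admissible for $E'$ satisfies $|\phi|_{2K}\le(R/\rho)^{2K}$ in the original norm. By (13) and (29),

$$E'\le C^K(R/\rho)^{2K}\eta.$$

Each ball of radius $2r'$ contains at most $m$ sources, all of one sign. Applying (12) and (14) at scale $r'$ proves (6). □

**Proof of Theorem 3.** Constants may now depend on $d,a,\omega,t_0$. By analyticity, there are $\Lambda$ and $R_0\le1/2$ such that (H1) holds up to time $1$ and the bounds in (H2) hold on the whole torus, for all $K$ and all $R\le R_0$. Put

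$$c_1=\min\{1,\ t_0,\ (R_0/C_0)^2\},\qquad T_0=c_1/K\le T.$$

We use Lemma 4 at time $T_0$. Then $r=\kappa\sqrt{c_1}$ is constant, and $K\le\lambda\le CK$.

Take $\tau=\max\{0,\|v\|_1-\|u\|_1\}$ and $F(t)=\|\sigma_t\|_{L^2}$. Under either hypothesis on $v$, conservation of mass gives $\tau\le|\sigma(\mathbb T^d)|\le F(T_0)$. By (25) and (H1),

$$E\le C^KF(T_0),\qquad F(3T_0/4)\le CT_0^{-d/2}\|\sigma_{T_0/2}\|_{L^1}\le C^KF(T_0). \tag{30}$$

If $F(T_0)=0$, then $E=0$ and Lemma 1 finishes the proof. Otherwise, the eigenfunction expansion of $\sigma_t$ shows that $F$ is positive, nonincreasing and log-convex. The ratio $F(t-T_0/4)/F(t)$ is therefore nonincreasing, and

$$F(t-T_0/4)\le C^KF(t),\qquad t\ge T_0. \tag{31}$$

Applying (31) at most $4T/T_0$ times and using (30), we get

$$E\le e^{CK^2T}F(T). \tag{32}$$

It remains to bound $F(T)$ by the samples. Fix a smaller ball $\omega'$ with closure in $\omega$. The spectral inequality of Jerison and Lebeau ([22]; see [23] for operators in divergence form) states that

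$$\|w\|_{L^2}\le Ce^{C\mu}\|w\|_{L^2(\omega')}$$

whenever $w$ is a combination of eigenfunctions of $-L$ with eigenvalues at most $\mu^2$.

Let $w$ be this spectral part of $\sigma_T$, with $\mu=\theta K$. By (31),

$$\|\sigma_T-w\|_{L^2}\le e^{-\mu^2T_0/4}F(T-T_0/4)\le C^Ke^{-c_1\theta^2K/4}F(T).$$

It follows that

$$F(T)\le Ce^{C\theta K}\Big(\|\sigma_T\|_{L^2(\omega')}+C^Ke^{-c_1\theta^2K/4}F(T)\Big).$$

For a sufficiently large constant $\theta$, the second term can be absorbed. Thus

$$F(T)\le C^K\|\sigma_T\|_{L^2(\omega')}. \tag{33}$$

Next write $L^j\sigma_T=e^{T_0L/8}L^je^{T_0L/8}\sigma_{T-T_0/4}$. By (H1), (24) and (31),

$$\|L^j\sigma_T\|_\infty\le C^K\lambda^{2j}F(T),\qquad j\le K+d.$$

The coefficient bounds hold everywhere, so the proof of (20) applies to every $B_i$. Hence $|\sigma_T|_{2K}\le C^KF(T)$.

The construction used for (10) gives $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$, $\chi=1$ on $\omega'$ and $|\chi|_{2K}\le C^K$. By (33) and Lemma 3, with $h=c/K$,

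$$F(T)\le C^K\|\chi\sigma_T\|_\infty\le C^K\epsilon+(Cc)^{2K}F(T).$$

For small $c$ this gives $F(T)\le C^K\epsilon$. Since $K\le K^2T/t_0$, (32) yields $C^KE\le e^{CK^2T}\epsilon$ after enlarging the constant in the exponent. Now (9) follows from (12) and (14) with $m=K$. □
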